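# Exponential Lower Bounds on the Parameter Estimation Time of a Distributed Adaptive Observer with an Uncertain Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how fast the distributed adaptive observer of Wang and Meng can estimate a leader made of $l$ sinusoids. Speed is measured by the worst-case time needed to halve a parameter error, in units of the inverse frequency bound, when all other errors start at zero. Let $\varrho=e^{4G/\pi}\approx3.21$, where $G$ is Catalan's constant. Take polynomially separated frequencies, any filters and any phases. For most amplitudes within a factor of two of arbitrary nominal values, the halving time is at least $\varrho^{l}$ up to a polynomial factor, for every undirected follower network and all admissible gains. The bound improves to $\varrho^{2l}\approx10.3^{l}$ for leaders of polynomially bounded period and worst-case phases, if the followers share one filter and the coupling gain is at least twice its prescribed threshold. An explicit design attains the second bound up to a polynomial factor. Finally, in networks of polynomial size, every constant matrix adaptation gain has an exponentially small local convergence rate, for most amplitudes, on one of two fixed sets of equally spaced frequencies.

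**Index Terms:** Adaptive observer, multi-agent systems, parameter estimation, convergence rate, fundamental limitations.

## I. Introduction

Distributed observers are a standard tool for leader-following consensus [2]. When no follower knows the frequencies of the leader, the observer has to estimate them. This was done in [3], and over directed graphs in [4], using the state of the leader. Wang and Meng [1] needed only its scalar output. Building on the centralized estimator of Marino and Tomei [5], they proved that every follower recovers all $l$ frequencies, for any $l$, any stable filters and any positive adaptation gain, once the coupling gain exceeds an explicit threshold. Their theorem gives no convergence time.

For gradient estimators, persistent excitation guarantees an exponential rate [6]. Chitour, Mason and Prandi [7] showed that the known guarantee has the optimal order in fixed dimension. They take the worst case over all regressors with given excitation bounds, so their result does not limit the speed for a particular regressor. It is also known that an excessive gain slows adaptation [8], as do large initial errors in adaptive control loops [9]. The result closest to ours is due to Beckermann [10], who determined how fast the condition numbers of real Vandermonde and positive definite Hankel matrices must grow. The constant $\varrho=e^{4G/\pi}$ comes from that work. The regressor of [1] has a Gram matrix of this type, which explains slow convergence at small gains, where averaging applies. It leaves open whether an exponentially large gain can make up for exponentially weak excitation.

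The objective of this note is to answer that question. Large gains are difficult to analyze because the estimates then move on the time scale of the leader or faster. In addition, the regressor of each follower depends on the errors of the whole network. We use the fact that, at any gain, the estimate moves only along the current regressor. We construct a vector that stays orthogonal to the steady-state regressor while moving exponentially slowly, and we show that the error along this vector is almost conserved.

In summary, the contributions are as follows, with polynomial factors omitted. First, for polynomially separated frequencies and most amplitudes, the halving time of the nonlinear observer is at least $\varrho^l$, for all networks and gains allowed in [1] (Theorem 1). Second, it is at least $\varrho^{2l}$ for leaders of polynomially bounded period and unfavorable phases, under a common filter and twice the threshold coupling gain (Theorem 2). Third, in networks of polynomial size, constant matrix gains cannot avoid an exponentially small local rate unless the frequency band is known (Theorem 3). Last, a Butterworth design attains $\varrho^{2l}$, so the exponent of Theorem 2 is exact (Theorem 4). To our knowledge, these are the first lower bounds for such estimators that grow exponentially in $l$ and are uniform in the adaptation gain.

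These bounds are properties of the estimator. Well-separated frequencies can be recovered stably from a short record by other methods [11]. Least-squares laws and regressor mixing [12], [13] lie outside the class studied here.

Section II states the problem, and Section III constructs the slow directions. Section IV proves the lower bounds. Section V gives the matching example, and Section VI concludes.

## II. Problem Formulation

Throughout, $l\ge5$ and $G=\int_1^\infty(1+\omega^2)^{-1}\log\omega\,d\omega$. The letter $C$ denotes an absolute positive constant that may change between occurrences. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_t$ is the norm of $L^2[0,t]$. With $v(\sigma)=\mathrm{col}(\sigma^{l-1},\dots,\sigma,1)$, we identify $q\in\mathbb R^l$ with the polynomial $q(\sigma)=q^Tv(\sigma)$.

### A. Multi-agent Network

There are $N$ followers and one leader, labeled $N+1$. The followers communicate over an undirected graph, and each is reachable from the leader. Let $\bar{\mathcal N}_i$ be the neighbor set of follower $i$, and let $H$ be the Laplacian with the row and column of the leader removed. Then $H=H^T$, and its smallest eigenvalue $\lambda_1$ is positive [2].

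### B. Leader Dynamics

The leader produces

$$y(t)=\sum_{k=1}^l\varphi_k\sin(\omega_kt+\psi_k),\tag{1}$$

with distinct $\omega_k\in(0,\bar\omega)$ and a known bound $\bar\omega$. The parameter $\theta\in\mathbb R^l$ is defined by

$$P(\sigma)=\prod_{k=1}^l(\sigma+\omega_k^2)=\sigma^l+\theta^Tv(\sigma).$$

Put $\xi_k=\omega_k^2/\bar\omega^2$ and $\delta=\min_{k\ne m}|\xi_k-\xi_m|$. Polynomial separation means that $1/\delta$ is bounded by a fixed power of $l$.

For an integer $M$, call the leader *$M$-harmonic* if each $\omega_k$ is an integer multiple of $\bar\omega/M$. It then has period $L=2\pi M/\bar\omega$, and $\delta\ge M^{-2}$.

The amplitudes are written as $\varphi_k=\alpha_k\varphi_k^0$, with arbitrary nominal values $\varphi_k^0>0$. Every probability below refers to $\alpha$ drawn uniformly from $[1,2]^l$. Nothing else is random.

### C. Distributed Adaptive Observer

Follower $i$ selects a Hurwitz polynomial $a_i(s)=s^{2l-1}+a_{i,1}s^{2l-2}+\dots+a_{i,2l-1}$, called its *filter*. Let $A_i$ have first column $-\mathrm{col}(a_{i,1},\dots,a_{i,2l-1})$, ones on the superdiagonal and zeros elsewhere. Let $B_i$ have entries $a_{i,k+1}-a_{i,k}a_{i,1}$, where $a_{i,2l}=0$. Let $E=\mathrm{col}(1,0,\dots,0)$, and define $F$ by $Fx=-\mathrm{col}(x_1,x_3,\dots,x_{2l-1})$. The observer is

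$$\begin{aligned}
\dot{\hat\eta}_i&=A_i\hat\eta_i+B_i\hat y_i,\qquad \dot{\hat\chi}_i=A_i^T\hat\chi_i+E\hat y_i,\\
\dot{\hat\theta}_i&=\Gamma_iF\hat\chi_iz_i,\\
\dot{\hat y}_i&=E^T\hat\eta_i+a_{i,1}\hat y_i+\hat\theta_i^TF\hat\chi_i+\mu z_i,
\end{aligned}\tag{2}$$

where $z_i=\sum_{j\in\bar{\mathcal N}_i}(\hat y_j-\hat y_i)$ and $\hat y_{N+1}=y$. As in [1], we take $\Gamma_i=\kappa I$ with $\kappa>0$, except where matrix gains $\Gamma_i=\Gamma_i^T>0$ are mentioned. The gain condition of [1] is

$$\mu>\mu_0:=\frac{2\bar a\lambda_1+(1+\Theta^2)\lambda_1^2+\bar\gamma_1^2+\bar\gamma_2^2}{2\lambda_1^2}.\tag{3}$$

Here $\bar a=\max_ia_{i,1}$, $\Theta^2=\sum_{k=1}^l\binom lk^2\bar\omega^{4k}>\|\theta\|^2$, and

$$\bar\gamma_1=\max_i\|E^T(sI-A_i)^{-1}B_i\|_\infty,\qquad\bar\gamma_2=\max_i\|F(sI-A_i^T)^{-1}E\|_\infty.$$

Let $\eta_i$ and $\chi_i$ be the steady-state responses of the first two equations of (2) to the input $y$, and put $\phi_i=F\chi_i$. The companion structure gives

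$$E^T(sI-A_i)^{-1}B_i=s-a_{i,1}-\frac{s^{2l}}{a_i(s)},\qquad F(sI-A_i^T)^{-1}E=-\frac{v(s^2)}{a_i(s)}.$$

Since $P(-\omega_k^2)=0$, it follows that $\dot y=E^T\eta_i+a_{i,1}y+\theta^T\phi_i$. Moreover,

$$\phi_i(t)=-\sum_{k=1}^l\frac{\varphi_k\sin(\omega_kt+\psi_k-\arg a_i(\mathrm j\omega_k))}{|a_i(\mathrm j\omega_k)|}\,v(-\omega_k^2).\tag{4}$$

A tilde denotes an estimate minus the corresponding true signal, and $\tilde\phi_i=F\tilde\chi_i$. Error signals without an index are stacked over the followers. Then $z=-H\tilde y$ and

$$\begin{aligned}
\dot{\tilde\eta}_i&=A_i\tilde\eta_i+B_i\tilde y_i,\qquad\dot{\tilde\chi}_i=A_i^T\tilde\chi_i+E\tilde y_i,\\
\dot{\tilde\theta}_i&=\Gamma_i(\phi_i+\tilde\phi_i)z_i,\\
\dot{\tilde y}_i&=\mu z_i+d_i+(\phi_i+\tilde\phi_i)^T\tilde\theta_i,
\end{aligned}\tag{5}$$

where $d_i=E^T\tilde\eta_i+a_{i,1}\tilde y_i+\theta^T\tilde\phi_i$.

### D. Objective

**Definition 1.** A solution of (5) is *matched* if $\tilde y$, $\tilde\eta$ and $\tilde\chi$ vanish at $t=0$. The *halving time* $T_{1/2}(r)$ is the infimum of all $T\ge0$ such that every matched solution with $\|\tilde\theta(0)\|=r$ satisfies $\|\tilde\theta(t)\|\le r/2$ for all $t\ge T$.

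We consider all radii $0<r\le r_0$, where $r_0=(\Theta-\|\theta\|)/4$.

**Problem 1.** Determine how small $\bar\omega T_{1/2}(r)$ can be made, as a function of $l$, by the choice of the filters, the gains and the network.

**Remark 1.** The entries of $\theta$ have different physical dimensions, so the unit of time affects the behavior of (2). Our lower bounds hold for every $\bar\omega$, and hence for every choice of this unit.

## III. Construction of Slow Directions

### A. A Moving Normal to the Regressor

For a polynomial $b$ of degree at most $l-3$, write $b^{[m]}(\sigma)=(-\sigma/\bar\omega^2)^mb(\sigma)$ for $m=0,1,2$. The next lemma makes no assumption on the relative sizes of the terms in (4). This matters because the filter can make them extremely unequal.

**Lemma 1.** *Fix the frequencies, phases, nominal amplitudes and the filter $a_1$. Let $\|\cdot\|_*$ be a norm on $\mathbb R^l$. Suppose that $b(-\omega_k^2)\ne0$ for all $k$, and that $\|b^{[m]}\|_*\le\varepsilon$ for $m=0,1,2$. Let $T\ge0$ and $0<p<1$. With probability at least $1-p$, every $w\in\mathbb R^l$ with*

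$$|w(-\omega_k^2)|\le|b(-\omega_k^2)|,\qquad k=1,\dots,l,\tag{6}$$

*admits a $C^1$ function $n:[0,T]\to\mathbb R^l$ such that $n^T\phi_1\equiv0$ and*

$$\|n(0)-w\|_*+\int_0^T\|\dot n\|_*\,dt\le\frac{C\varepsilon l^6(1+\bar\omega T)}{p\,\delta^8}.\tag{7}$$

*Proof.* Define deterministic nonzero sinusoids $X_k(t)$, of frequency $\omega_k$, by writing (4) as

$$\phi_1=\sum_k\alpha_kX_k\,\frac{v(-\omega_k^2)}{b(-\omega_k^2)}.$$

The zeros of $X=\mathrm{col}(X_1,\dots,X_l)$ are simple. Hence $X=\rho x$ for an analytic scalar $\rho(t)=\pm\|X(t)\|$ and an analytic unit vector $x(t)$. Put $U_k=\mathrm{col}(1,\xi_k,\xi_k^2)$ and

$$g=\sum_k\alpha_kx_kU_k,\qquad J=\frac1{\|g(0)\|^2}+\int_0^T\frac{\|\dot x\|}{\|g\|^2}\,dt.$$

*Step 1: the normal.* We have $\|g\|\le2\sqrt{3l}$ and $\|\dot g\|\le2\sqrt{3l}\,\|\dot x\|$. Suppose $J<\infty$. Then $1/\|g\|$ has bounded variation up to any first zero of $g$, so $g$ has no zero in $[0,T]$. Define

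$$f=\sum_k\alpha_kx_k\frac{w(-\omega_k^2)}{b(-\omega_k^2)},\qquad n=w-\big[b^{[0]},b^{[1]},b^{[2]}\big]\frac{fg}{\|g\|^2}.$$

Since $w^T\phi_1=\rho f$ and $[b^{[0]},b^{[1]},b^{[2]}]^T\phi_1=\rho g$, we get $n^T\phi_1=0$. By (6), $|f|\le2\sqrt l$ and $|\dot f|\le2\sqrt l\,\|\dot x\|$. The derivative of the map $g\mapsto g/\|g\|^2$ has norm $\|g\|^{-2}$. Therefore the left side of (7) is at most $24l\varepsilon J$.

The variable $J$ does not depend on $w$. By Markov's inequality, it remains to prove that $\mathbb EJ\le Cl^5\delta^{-8}(1+\bar\omega T)$.

*Step 2: a moment bound.* Fix $t$ and relabel so that $|x_1|\ge\dots\ge|x_l|$. Then $|x_1|\ge l^{-1/2}$. The rows of $[U_1,U_2,U_3]^{-1}$ are coefficient vectors of quadratic Lagrange polynomials, each of norm at most $\sqrt6/\delta^2$. Thus the least singular value of $[U_1,U_2,U_3]$ is at least $s_0=\delta^2/5$.

Suppose first that $|x_3|\le s_0/(8l^{3/2})$. The sum of the first three terms of $g$ has norm at least $s_0/\sqrt l$, and the other terms contribute at most half of this. Hence $\|g\|\ge s_0/(2\sqrt l)$.

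Otherwise, condition on $\alpha_4,\dots,\alpha_l$. For some fixed $\alpha^*\in\mathbb R^3$,

$$\|g\|\ge s_0|x_3|\,\|\mathrm{col}(\alpha_1,\alpha_2,\alpha_3)-\alpha^*\|.$$

The integral of $\|\cdot-\alpha^*\|^{-2}$ over a unit cube in $\mathbb R^3$ is at most $4\pi+1$. In both cases,

$$\mathbb E\|g(t)\|^{-2}\le Cl^3\delta^{-8}.\tag{8}$$

*Step 3: the length of $x$.* By Lagrange's identity, almost everywhere,

$$\|\dot x\|\le\sum_{k<m}\frac{|X_k\dot X_m-X_m\dot X_k|}{X_k^2+X_m^2}.$$

Each term is the speed of the polar angle of $(X_k,X_m)$, taken modulo $\pi$. By the Banach indicatrix formula, its integral is at most $\pi$ times the largest number of zeros in $[0,T]$ of a nontrivial linear combination $Y$ of $X_k$ and $X_m$.

Such a $Y$ has at most three zeros in a closed interval of length $1/(2\bar\omega)$. Indeed, suppose it has four, and let $K$ be the maximum of $|Y^{(4)}|$ on the interval. Rolle's theorem gives $|Y^{(i)}|\le(2\bar\omega)^{i-4}K$ there for $0\le i\le3$. The equation $Y^{(4)}=-(\omega_k^2+\omega_m^2)\ddot Y-\omega_k^2\omega_m^2Y$ then yields $K\le9K/16$. This forces $Y\equiv0$, a contradiction.

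Consequently $\int_0^T\|\dot x\|\,dt\le3\pi\binom l2(1+2\bar\omega T)$. Since $x$ is deterministic, (8) and Tonelli's theorem give the required bound on $\mathbb EJ$. ∎

### B. Weakly Excited Directions

Let $\mathcal B_m$ be the Butterworth polynomial of degree $m$. It is the monic Hurwitz polynomial with $|\mathcal B_m(\mathrm j\omega)|^2=1+\omega^{2m}$. Define a monic polynomial $S_m$ of degree $m$ by

$$S_m(s^2)=\tfrac12\big(\mathcal B_{2m}(s)+\mathcal B_{2m}(-s)\big).$$

The Poisson formula for the right half-plane gives

$$\log\mathcal B_{2m}(1)=\frac1\pi\int_0^\infty\frac{\log(1+\omega^{4m})}{1+\omega^2}\,d\omega.$$

Hence $\varrho^m\le\mathcal B_{2m}(1)\le\sqrt2\varrho^m$. Since $\mathcal B_{2m}$ has positive coefficients and no real roots, $0<\mathcal B_{2m}(-1)\le\mathcal B_{2m}(1)$. Therefore

$$\tfrac12\varrho^m\le S_m(1)\le\sqrt2\varrho^m,\qquad|S_m(-\omega^2)|\le1+\omega^{2m}.\tag{9}$$

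The $S_m$ are weighted Chebyshev polynomials of Bernstein–Szegő type. The following lemma adapts the conditioning estimates of [10] to the form required by Lemma 1.

**Lemma 2.** *There are a two-dimensional subspace $\mathcal W\subset\mathbb R^l$ and a polynomial $b$ of degree $l-3$, depending only on $l$ and $\bar\omega$, with the following properties. For $0\le\omega\le\bar\omega$ and $w\in\mathcal W$, we have $b(-\omega^2)>0$ and $|w(-\omega^2)|\le\|w\|\,b(-\omega^2)$. Moreover, $\|b^{[m]}\|\le6l^{3/2}\varrho^{4-l}$ for $m=0,1,2$.*

*Proof.* Let $\Lambda=\max\{1,\bar\omega^{-4}\}$. Set $\ell(\sigma)=\sigma^2/\bar\omega^4$ if $\bar\omega<1$, and $\ell=1$ otherwise. Let $\mathcal W$ consist of the polynomials

$$w=\ell u,\qquad u=(c_0+c_1\sigma)S_{l-4},\qquad c_0,c_1\in\mathbb R.$$

Then $\|w\|=\Lambda\|u\|$. Put $\bar c=\max\{|c_0|,|c_1|\}$ and $b_0=(1-\sigma)(1+(-\sigma)^{l-4})$. By (9), $|w(-\omega^2)|\le\bar c\,b_0(-\omega^2)$ for $0\le\omega\le\bar\omega$.

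Suppose $\bar c=|c_0|>0$. Expanding $u/(c_0+c_1\sigma)$ as a power series shows that each coefficient of $S_{l-4}$ is at most $\sqrt l\,\|u\|/\bar c$ in modulus. Reversing the coefficients gives the same bound when $\bar c=|c_1|$. Summing the coefficients and using (9), we obtain

$$\bar c\le2l^{3/2}\varrho^{4-l}\Lambda^{-1}\|w\|.$$

Take $b=2l^{3/2}\varrho^{4-l}\Lambda^{-1}b_0$. The last assertion follows from $\|b_0^{[m]}\|\le3\Lambda$. ∎

Define

$$Q=(\delta/l)^8\varrho^l.$$

Lemmas 1 and 2 give an absolute constant $C_1$ with the following property. For given $T$ and $p$, with probability at least $1-p$, every unit vector $w\in\mathcal W$ has a normal $n$ satisfying

$$n^T\phi_1\equiv0,\qquad\|n(0)-w\|+\int_0^T\|\dot n\|\,dt\le\frac{C_1(1+\bar\omega T)}{pQ}.\tag{10}$$

This event does not depend on $\kappa$, $\mu$ or the network. From now on, $c=1/(80C_1)$.

## IV. Convergence Time Analysis

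### A. Energy Analysis

We first put the Lyapunov argument of [1] in input–output form. Let

$$V=\tilde y^TH\tilde y+\sum_i\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i,\qquad\mu_1=\frac{\bar a+\bar\gamma_1+\|\theta\|\bar\gamma_2}{\lambda_1}.$$

**Lemma 3.** *Assume (3). Then $\mu_1<\mu_0$. For arbitrary matrix gains, every matched solution exists for all $t\ge0$ and satisfies*

$$V(t)+2(\mu-\mu_1)\|z\|_t^2\le V(0).\tag{11}$$

*If $\Gamma_i=\kappa I$ and $\|\tilde\theta(0)\|=r\le r_0$, then also*

$$\|\tilde\theta(t)\|\le r,\qquad\kappa\|\tilde\phi\|_t\|z\|_t\le\frac r8,\qquad\|d\|_t+r\|\tilde\phi\|_t\le\mu\|z\|_t.\tag{12}$$

*Proof.* The arithmetic–geometric mean inequality gives $\mu_0\ge(\bar a+\bar\gamma_1+\Theta\bar\gamma_2)/\lambda_1$. Thus

$$\mu_0-\mu_1\ge4r_0\bar\gamma_2/\lambda_1.\tag{13}$$

The error filters start at zero, and $\|\tilde y\|\le\|z\|/\lambda_1$. Hence

$$\|\tilde\phi\|_t\le(\bar\gamma_2/\lambda_1)\|z\|_t,\qquad\|d\|_t\le\mu_1\|z\|_t.\tag{14}$$

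Along (5), $\dot V=-2\mu\|z\|^2-2z^Td$. Integration yields (11), which also rules out finite escape. For scalar gains, $\kappa V(0)=r^2$, and (12) follows from (11), (13) and (14). ∎

### B. Analysis for Arbitrary Filters

**Theorem 1.** *Fix any frequencies, phases, nominal amplitudes and filters, and let $0<p<1$. With probability at least $1-p$,*

$$1+\bar\omega T_{1/2}(r)\ge c\,p\,(\delta/l)^8\varrho^{\,l}$$

*holds simultaneously for all networks of Section II-A, all $\kappa>0$, all $\mu>\mu_0$ and all $0<r\le r_0$.*

*Proof.* Define $T$ by $1+\bar\omega T=cpQ$. There is nothing to prove if $T<0$. Otherwise, work on the event (10) and choose a unit vector $w\in\mathcal W$. The right side of the inequality in (10) is less than $1/8$, so $\|n(t)\|\le9/8$.

Take the matched solution with $\tilde\theta_1(0)=rw$ and $\tilde\theta_i(0)=0$ for $i>1$. Since $n^T\phi_1=0$,

$$\frac d{dt}\big(n^T\tilde\theta_1\big)=\dot n^T\tilde\theta_1+\kappa\,n^T\tilde\phi_1z_1.$$

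By (10) and (12), for $0\le t\le T$,

$$\tfrac98\|\tilde\theta_1(t)\|\ge n(t)^T\tilde\theta_1(t)\ge\tfrac78r-\tfrac98\cdot\tfrac r8.$$

Thus $\|\tilde\theta_1(t)\|\ge(\frac79-\frac18)r>r/2$ on $[0,T]$. ∎

**Remark 2.** The slow error affects the frequency estimates themselves. If all $\omega_k\le0.8\bar\omega$, then $r_0\ge\|\theta\|/8$. Taking $r=\|\theta\|/8$ gives $\|\tilde\theta_1\|>\|\theta\|/16$ on $[0,T]$. If all frequency estimates of follower 1 had relative error at most $1/(40l)$, we would have $\|\tilde\theta_1\|\le(e^{1/20}-1)\|\theta\|<\|\theta\|/16$. So this accuracy is never reached on $[0,T]$.

**Remark 3.** The proof applies to every absolutely continuous error curve that starts at $rw$, stays in the ball of radius $r$, and has velocity parallel to $\phi_1$. It therefore covers the centralized observer of [5] with a scalar adaptation gain and matched initial state. It also covers all laws $\dot{\tilde\theta}=-\phi_1u(t,\phi_1^T\tilde\theta)$ with $x\,u(t,x)\ge0$. These include normalization, time-varying scalar gains and fractional powers of the error.

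### C. Analysis for a Common Filter

We now square the bound. A slow error loses only a second-order amount of energy over half a period. If the regressor is even in time, this motion can be reflected into a periodic comparison trajectory.

**Theorem 2.** *Let the leader be $M$-harmonic, with any nominal amplitudes. Let all followers use the same filter $a$, and set $\psi_k=\pi/2+\arg a(\mathrm j\omega_k)$. For $0<p<1$, with probability at least $1-p$,*

$$1+\bar\omega T_{1/2}(r)\ge(cp/M)^2(\delta/l)^{16}\varrho^{\,2l}$$

*holds simultaneously for all networks of Section II-A, all $\kappa>0$, all $\mu\ge2\mu_0$ and all $0<r\le r_0$.*

*Proof.* By (4), all $\phi_i$ equal one even function $\phi$ of period $2\tau$, where $\tau=\pi M/\bar\omega$. Work on the event (10) with $T=\tau$. The right side of the inequality in (10) is at most $\nu:=5C_1M/(pQ)$.

*Step 1: half a period.* For $w\in\mathcal W$, solve

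$$\dot e=-\mu\lambda_1e+\phi^Tq,\qquad\dot q=-\kappa\lambda_1\phi e,\qquad e(0)=0,\quad q(0)=w$$

on $[0,\tau]$. The scalar $e(\tau)$ is linear in $w$, and $\dim\mathcal W=2$. We can therefore fix a unit vector $w\in\mathcal W$ with $e(\tau)=0$. Differentiation verifies that

$$\kappa\lambda_1e(t)^2+2\kappa\mu\lambda_1^2\|e\|_t^2=1-\|q(t)\|^2.\tag{15}$$

Let $n$ be the normal associated with $w$, and put

$$\Xi=\|q-n\|^2+1-\|q\|^2=1-2n^Tq+\|n\|^2.$$

By (15), $\Xi\ge\|q-n\|^2$. Since $n^T\dot q=0$,

$$\dot\Xi=-2\dot n^T(q-n)\le2\|\dot n\|\sqrt\Xi.$$

As $\Xi(0)=\|w-n(0)\|^2$, inequality (10) gives $\Xi\le\nu^2$ on $[0,\tau]$. Returning to (15), we obtain

$$\|q\|\le1,\qquad\kappa\lambda_1e^2\le\nu^2,\qquad2\kappa\mu\lambda_1^2\|e\|_\tau^2\le\nu^2.\tag{16}$$

*Step 2: reflection.* Extend $q$ as an even function and $e$ as an odd function, both of period $2\tau$. The extensions are continuous because $e(0)=e(\tau)=0$. Since $\phi$ is even, they satisfy

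$$\dot e=\mp\mu\lambda_1e+\phi^Tq,\qquad\dot q=-\kappa\lambda_1\phi e,\tag{17}$$

where the sign alternates between consecutive half-periods.

*Step 3: comparison with the network.* Let $h$ be a unit vector with $Hh=\lambda_1h$. Take the matched solution with $\tilde\theta_i(0)=rh_iw$, and define

$$\Psi=\sum_ih_i\big(\kappa\lambda_1e\tilde y_i+q^T\tilde\theta_i\big).$$

Then $\Psi(0)=r$. Differentiate using (5), (17) and $\lambda_1h^T\tilde y=-h^Tz$. All terms containing $\phi$ cancel, leaving

$$\dot\Psi=\kappa\lambda_1e\sum_ih_i\big[(\mu\pm\mu)z_i+d_i+\tilde\phi_i^T\tilde\theta_i\big]+\kappa\sum_ih_i\,q^T\tilde\phi_iz_i.$$

By (12) and the Cauchy–Schwarz inequality,

$$|\Psi(t)-r|\le3\kappa\mu\lambda_1\|e\|_t\|z\|_t+r/8.$$

Since $\mu\ge2\mu_0$, inequality (11) gives $\|z\|_t^2\le r^2/(\kappa\mu)$ and $\kappa\lambda_1\|\tilde y\|^2\le r^2$. From (16),

$$\lambda_1^2\|e\|_t^2\le\frac{(1+t/\tau)\nu^2}{2\kappa\mu},\qquad\Psi(t)\le\|\tilde\theta(t)\|+\nu r.$$

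Combining these estimates and using $1/\tau\le\bar\omega$ yields

$$\|\tilde\theta(t)\|\ge r\big(\tfrac78-4\nu\sqrt{1+\bar\omega t}\big).$$

The right side is at least $5r/8$ as long as $1+\bar\omega t\le(16\nu)^{-2}=(cpQ/M)^2$. ∎

### D. Analysis for Matrix Gains

A natural remedy for poor conditioning is a constant matrix gain, which amounts to a fixed linear change of the parameters. To assess it, we use a measure of speed that does not depend on the norm.

The linearization of (5) at zero is obtained by deleting the products $\tilde\phi_iz_i$ and $\tilde\phi_i^T\tilde\theta_i$. It has dimension $D=N(5l-1)$, and (11) holds for it with the same proof. For an $M$-harmonic leader it has period $L$. Define the *local rate* $\mathcal R$ by writing the spectral radius of its monodromy matrix as $e^{-\mathcal RL}$.

**Lemma 4.** *Let the leader be $M$-harmonic. Suppose that, along some solution of the linearization, a seminorm of the state is at most $1$ for all $t\ge0$ and at least $1/2$ on $[0,T]$. Then*

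$$\min\{\mathcal R/\bar\omega,1\}\le\frac{8MD^2}{1+\bar\omega T}.$$

*Proof.* If $T<DL$, the right side exceeds $1$. Otherwise let $m=\lfloor T/(DL)\rfloor$, so that $m\ge T/(2DL)$. Apply the Cayley–Hamilton theorem to the $m$th power of the monodromy matrix. It expresses the state at time $mDL$ through the states at the times $m(D-k)L$, $k=1,\dots,D$. The coefficients have modulus at most $\binom Dke^{-k\mathcal RmL}$. Hence

$$\tfrac12\le(1+e^{-\mathcal RmL})^D-1.$$

This gives $e^{-\mathcal RmL}\ge1/(3D)$, so $\mathcal R\le\log(3D)/(mL)\le2D^2/T$. The claim follows because $\bar\omega T\ge1$. ∎

**Theorem 3.** *Let $\omega_0>0$ and $\bar\omega=4l\omega_0$. Consider the frequency sets*

$$\Omega_1=\{\omega_0,2\omega_0,\dots,l\omega_0\},\qquad\Omega_2=\{(2l+1)\omega_0,\dots,3l\omega_0\}.$$

*For any constant gains $\Gamma_i=\Gamma_i^T>0$, one of the two sets has the following property. For any filters, phases, nominal amplitudes and $0<p<1$, with probability at least $1-p$,*

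$$\min\{\mathcal R/\bar\omega,1\}\le p^{-1}N^2l^{C}4^{-l}$$

*for all networks of Section II-A and all $\mu>\mu_0$.*

*Proof.* Both leaders are $4l$-harmonic. Put $x=-\sigma/(l\omega_0)^2$ and

$$q_1=(4x-2)^{l-3},\qquad q_2=(2x-11)^{l-3}.$$

At $\sigma=-\omega^2$, the set $\Omega_1$ corresponds to $x\in[0,1]$, where $q_2\ne0$ and $|q_1|\le4^{3-l}|q_2|$. The set $\Omega_2$ corresponds to $x\in[4,9]$, where $q_1\ne0$ and $|q_2|\le4^{3-l}|q_1|$.

Let $\|q\|_*^2=q^T\Gamma_1^{-1}q$ and $K_s=\max_{0\le m\le2}\|q_s^{[m]}\|_*$. Suppose $K_1\ge K_2$, and choose $\Omega_1$. The other case is symmetric. Let $w=q_1^{[m]}/K_1$, with $m$ chosen so that $\|w\|_*=1$, and let $b=4^{3-l}q_2/K_1$. Then Lemma 1 applies with $\varepsilon=4^{3-l}$.

Define $T$ by making the right side of (7) equal to $1/8$. Since $\delta\ge(4l)^{-2}$, we have $1+\bar\omega T\ge p\,l^{-C}4^l$. The assertion is trivial if $T<0$.

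Otherwise, take the matched solution of the linearization with $\tilde\theta_1(0)=w$ and the other parameter errors zero. By (11), $\|\tilde\theta_1\|_*\le1$. On the event of Lemma 1,

$$\frac d{dt}\big(n^T\Gamma_1^{-1}\tilde\theta_1\big)=\dot n^T\Gamma_1^{-1}\tilde\theta_1.$$

As in Theorem 1, this gives $\frac98\|\tilde\theta_1\|_*\ge\frac78$ on $[0,T]$. Lemma 4 completes the proof. ∎

**Remark 4.** The proof of Theorem 2 also applies to the linearization, with the quadratic terms absent. In that setting Lemma 4 gives $\min\{\mathcal R/\bar\omega,1\}\le8M^3D^2/(cpQ)^2$. Thus the slowness also appears in the asymptotic rate.

## V. Example

This section constructs a leader and a design that match Theorem 2.

**Theorem 4.** *Let $\bar\omega=3l$ and $M=l^7$, and let every follower use the filter $a=\mathcal B_{2l-1}$. There are $M$-harmonic frequencies with the following property. For every network of Section II-A, there are $\kappa>0$ and $\mu\ge2\mu_0$ such that*

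$$\bar\omega T_{1/2}(r)\le l^C\varrho^{\,2l}$$

*for all phases, all amplitudes in $[1,2]$ and all $0<r\le r_0$.*

*Proof. Step 1: the frequencies.* The roots $s_m$ of $\mathcal B_{2l}$ lie on the unit circle and satisfy $|\mathrm{Re}\,s_m|\ge\sin(\pi/(4l))\ge1/(2l)$. The phase $\vartheta(\omega)=\arg\mathcal B_{2l}(\mathrm j\omega)$ increases from $0$ to $l\pi$ on $[0,\infty)$. Its derivative is $\sum_m|\mathrm{Re}\,s_m|/|\mathrm j\omega-s_m|^2$. Hence

$$(1+\omega)^{-2}\le\vartheta'(\omega)\le4l^2,\qquad\vartheta'(\omega)\le2l(\omega-1)^{-2}\quad\text{for }\omega>1.$$

Define $\omega_k^*$ by $\vartheta(\omega_k^*)=(k-\frac12)\pi$, $k=1,\dots,l$. These points are at least $\pi/(4l^2)$ apart and lie in $[\pi/(8l^2),2l]$. Since

$$S_l(-\omega^2)=|\mathcal B_{2l}(\mathrm j\omega)|\cos\vartheta(\omega),$$

the roots of $S_l$ are the numbers $-(\omega_k^*)^2$. Differentiating at a root gives

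$$\big|S_l'(-(\omega_k^*)^2)\big|=\frac{|\mathcal B_{2l}(\mathrm j\omega_k^*)|\,\vartheta'(\omega_k^*)}{2\omega_k^*}\ge l^{-C}\max\{1,\omega_k^*\}^{2l}.$$

Obtain $\omega_k$ by rounding $\omega_k^*$ down to a multiple of $\bar\omega/M=3l^{-6}$. The $\omega_k$ are positive and distinct. Each factor in

$$|P'(-\omega_k^2)|=\prod_{m\ne k}|\omega_m-\omega_k|\,(\omega_m+\omega_k)$$

differs from its unrounded value by a relative amount of at most $8l^{-4}$. So the product is at least half its unrounded value. Rounding down cannot increase $P(1)$. With (9), we obtain

$$P(1)\le\sqrt2\varrho^l,\qquad|P'(-\omega_k^2)|\ge l^{-C}|a(\mathrm j\omega_k)|.$$

The polynomial $P(\sigma)/(\sigma+\omega_k^2)$ has positive coefficients, so its norm is at most $P(1)$. Lagrange interpolation now gives, for all $q\in\mathbb R^l$,

$$\|q\|\le l^C\varrho^l\max_k\frac{|q(-\omega_k^2)|}{|a(\mathrm j\omega_k)|}.$$

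The sinusoids in (4) are orthogonal over a period, and $\|v(-\omega^2)\|\le\sqrt l\,|a(\mathrm j\omega)|$. The common regressor $\phi$ therefore satisfies

$$\int_t^{t+L}\phi\phi^T\,ds\ge L\,l^{-C}\varrho^{-2l}I,\qquad\|\phi\|\le\Phi:=2l^{3/2}.\tag{18}$$

*Step 2: the gradient flow.* This step is the standard excitation argument [6]. Let $\kappa_0=1/(L\Phi^2)$ and consider $\dot q=-\kappa_0\phi\phi^Tq$. Let $Z$ be the $L^2$ norm of $\phi^Tq$ on $[t_0,t_0+L]$. On this interval, $\|q(t)-q(t_0)\|\le\kappa_0\Phi\sqrt L\,Z$. Hence the $L^2$ norm of $\phi^Tq(t_0)$ is at most $2Z$. By (18),

$$\|q(t_0)\|^2-\|q(t_0+L)\|^2=2\kappa_0Z^2\ge l^{-C}\varrho^{-2l}\|q(t_0)\|^2.$$

Since $\bar\omega L=2\pi l^7$, there is a time $T_*$, depending only on $l$, with

$$\bar\omega T_*\le l^C\varrho^{2l},\qquad\|q(T_*)\|\le\tfrac14\|q(0)\|.\tag{19}$$

*Step 3: the network.* Set $\kappa=\kappa_0\mu$ and let $\mu$ be large. The constants in $O(\cdot)$ may depend on $l$ and $H$. They do not depend on $\mu$, $t$, $r\le r_0$, the phases or the amplitudes.

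For a matched solution, (11) gives $\|\tilde\theta\|\le r$, $\tilde y=O(r)$ and $\|z\|_t=O(r/\mu)$. The error filters are stable and start at zero, so $\tilde\eta$ and $\tilde\chi$ are $O(r/\mu)$ pointwise. Then (5) gives $\dot{\tilde y}=-\mu H\tilde y+O(r)$. Hence $\tilde y$, $z$ and $d$ are also $O(r/\mu)$ pointwise.

Put $\zeta_i=\tilde\theta_i-\kappa_0\phi\tilde y_i$. In $\dot\zeta_i$ the two terms $\kappa_0\mu\phi z_i$ cancel, and

$$\dot\zeta_i=-\kappa_0\phi\phi^T\zeta_i+O(r/\mu).$$

The unperturbed flow is nonexpansive. By (19) and variation of constants, $\|\tilde\theta(T_*)\|\le r/4+O(r/\mu)$. For every $t\ge T_*$, it follows that

$$\|\tilde\theta(t)\|^2\le\kappa V(t)\le\kappa V(T_*)+2\kappa\|z\|_t\|d\|_t\le\frac{r^2}{16}+O\Big(\frac{r^2}\mu\Big).$$

This is at most $r^2/4$ for sufficiently large $\mu$. Thus $T_{1/2}(r)\le T_*$. ∎

**Corollary 1.** *Fix a network of Section II-A. Let a designer choose $\bar\omega$, any $l^7$-harmonic frequencies, the nominal amplitudes, a common filter, $\kappa>0$ and $\mu\ge2\mu_0$. Let $T_l^*$ be the infimum, over these choices, of the supremum of $1+\bar\omega T_{1/2}(r)$ over the phases, $\alpha\in[1,2]^l$ and $0<r\le r_0$. Then*

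$$l^{-C}e^{8Gl/\pi}\le T_l^*\le l^Ce^{8Gl/\pi}.$$

*In particular, $(T_l^*)^{1/l}\to e^{8G/\pi}=10.30\ldots$, whatever the network.*

*Proof.* Apply Theorem 2 with $p=1/2$ and $\delta\ge l^{-14}$, and Theorem 4. ∎

## VI. Conclusions

The observer of [1] converges for any number of frequencies. For polynomially separated frequencies and most amplitudes, however, no admissible tuning makes its halving time polynomial in that number. Under the assumptions of Corollary 1, the best worst-case halving time is $e^{8Gl/\pi}$ up to polynomial factors, even when the designer selects the frequencies. In networks of polynomial size, constant matrix gains do not remove the exponential loss if the frequency band is unknown.

The polynomial factors are large and have not been optimized, so the results describe the growth in $l$ and give no useful numerical bounds for small $l$. It remains open whether the exponent of Theorem 2 also holds for different filters at different followers, or for leaders that are not periodic. Theorem 1 gives half of that exponent in both cases.
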